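# Two Parallel Methods for Common Variational Inclusion Problems: Which Viscosity Mappings Give Strong Convergence?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mouktonglang et al. proved strong convergence of a parallel inertial Tseng–Mann method for common variational inclusion and fixed point problems when the viscosity mapping $\Phi$ is a contractive gradient. We determine how far this hypothesis can be weakened. Suppose that $\Phi$ is Lipschitz continuous on bounded sets and that a restart safeguard is added. Then the method converges strongly for all admissible problems and parameters, to a limit depending only on the solution set, if and only if $I-\Phi$ has a single crossing property on lines and is of class $(S_+)$. The safeguard is unnecessary for nonexpansive $\Phi$. For continuous $\Phi$ with the crossing property, a second method, which solves a variational inequality on a polyhedron at each step, converges under a weaker Radon–Riesz condition. If that condition fails, no deterministic or randomized method based on evaluations of the data converges to the selected solution of every problem.

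## 1. Introduction

Let $\mathcal H$ be a real Hilbert space with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$, and write $[K]=\{1,\dots,K\}$. Given $F_i:\mathcal H\to\mathcal H$ and $G_i:\mathcal H\to2^{\mathcal H}$, the common variational inclusion problem asks for a common zero of the operators $F_i+G_i$. For $K=1$ it includes composite convex minimization and variational inequalities, and Tseng's method [2] solves it when $F_1$ is monotone and Lipschitz continuous and $G_1$ is maximal monotone. Adding fixed point constraints leads to the problem of finding $x\in\mathcal H$ with

$$0\in(F_i+G_i)x\quad\text{and}\quad x=S_ix\qquad(i\in[K]).\tag{1}$$

We denote its solution set by $\Psi$.

Mouktonglang et al. [1] treated (1) with demicontractive $S_i$. Their method takes an inertial viscosity step, computes $K$ Tseng–Mann candidates in parallel, and keeps the farthest one. Their main result [1, Theorem 20] gives strong convergence to the fixed point of $P_\Psi\circ\Phi$ when $\Phi$ is both a gradient and a contraction. That point solves the variational inequality for $A:=I-\Phi$ on $\Psi$. The hypothesis on $\Phi$ therefore decides which criteria can be used to select a solution.

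The contraction hypothesis goes back to Moudafi [3], and it has been relaxed in several ways. Suzuki [4] allowed Meir–Keeler contractions, and Aoyama [5] combined contraction-like mappings with quasi-nonexpansive constraints. The hybrid steepest descent method allows any strongly monotone Lipschitz operator $A$; see [6, 7]. Merely convex criteria and nonexpansive $\Phi$ have been handled under further hypotheses, such as finite dimension or growth conditions linking the constraints to the parameters [8–10]. Residual and gap estimates for a monotone upper level appear in [11]. On the negative side, Zhang et al. [12] showed that zero-respecting first-order methods cannot approximate the optimal value of a convex bilevel problem within a prescribed number of steps. That result does not exclude asymptotic convergence. To our knowledge, the mappings $\Phi$ that work for every problem have not been characterized, even for a single nonexpansive constraint.

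We give such a characterization using three conditions on $A$, denoted (L), $(S_+)$ and (R) in Definition 2. None of them requires $A$ to be monotone or a gradient.

1. If $\Phi$ is continuous and bounded on bounded sets, then (L) and $(S_+)$ imply strong convergence of the method of [1] with a restart safeguard (Theorem 13).
2. If $\Phi$ is Lipschitz continuous on bounded sets, these conditions are also necessary for convergence, for all admissible problems and parameters, to a limit determined by $\Psi$ (Theorem 14). For nonexpansive $\Phi$ the equivalence holds without the safeguard (Corollary 17).
3. If $\Phi$ is continuous and (L) holds, then some method based on evaluations of the data finds the selected solution of every problem exactly when (R) holds. Our second algorithm is then such a method (Theorem 16).

All the counterexamples use a single convex minimization problem as the constraint. Thus the conditions cannot be weakened by passing from demicontractive to firmly nonexpansive mappings.

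## 2. Preliminaries

Weak and strong convergence are written $\rightharpoonup$ and $\to$. For a nonempty closed convex set $C$, let $P_C$ be the metric projection and $d_C$ the distance function. Throughout, $\Phi:\mathcal H\to\mathcal H$ is continuous, $A=I-\Phi$, and

$$\operatorname{Sol}(C):=\operatorname{Fix}(P_C\circ\Phi)=\{p\in C:\langle Ap,c-p\rangle\ge0\text{ for all }c\in C\}.$$

**Definition 1.** Let $S:\mathcal H\to\mathcal H$.

(i) $S$ is $\mu$-demicontractive, where $0\le\mu<1$, if $\operatorname{Fix}(S)\ne\emptyset$ and $\|Sx-y\|^2\le\|x-y\|^2+\mu\|x-Sx\|^2$ for all $x\in\mathcal H$ and $y\in\operatorname{Fix}(S)$.

(ii) $I-S$ is demiclosed at zero if $x_n\rightharpoonup x$ and $x_n-Sx_n\to0$ imply $Sx=x$.

(iii) $S$ is demicompact [13] if every bounded sequence $\{x_n\}$ for which $\{x_n-Sx_n\}$ converges has a convergent subsequence.

**Definition 2.** We consider the following conditions on $A$.

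- **(L)** For all $x\in\mathcal H$ and $d\neq0$ there is $t_0\in\mathbb R$ such that $(t-t_0)\langle A(x+td),d\rangle>0$ for all $t\ne t_0$.
- **$(S_+)$ at $x$:** if $x_n\rightharpoonup x$ and $\limsup_n\langle Ax_n,x_n-x\rangle\le0$, then $x_n\to x$.
- **(R) at $x$:** if $x_n\rightharpoonup x$ and $\langle Ax_n,x_n-x\rangle\le0$ for every $n$, then $x_n\to x$.

When no point is named, the condition is required at every point.

Condition (L) is strict pseudomonotonicity in the sense of [14], together with solvability on every line. Condition $(S_+)$ is Browder's [15], and it implies the Radon–Riesz type condition (R). Both hold automatically in finite dimension. Every continuous strongly monotone operator satisfies all three conditions.

**Lemma 3** (see [16]). *(i) If $F:\mathcal H\to\mathcal H$ is monotone and Lipschitz continuous and $G$ is maximal monotone, then $F+G$ is maximal monotone. Its zero set is closed and convex, and its graph is sequentially closed in the weak $\times$ strong topology.*

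*(ii) If $g$ is proper, lower semicontinuous and convex, then $\operatorname{prox}_g=(I+\partial g)^{-1}$ is firmly nonexpansive, with fixed point set $\operatorname{argmin}g$.*

*(iii) The mapping $\operatorname{prox}_{\varepsilon d_C}$ moves $z$ toward $P_Cz$ by the distance $\min\{\varepsilon,d_C(z)\}$.*

If $h$ is convex and $\varepsilon$-Lipschitz, the sum rule gives $\operatorname{prox}_{g+h}z=\operatorname{prox}_g(z-s)$ for some $s$ with $\|s\|\le\varepsilon$. Hence

$$\|\operatorname{prox}_{g+h}z-\operatorname{prox}_gz\|\le\varepsilon.\tag{2}$$

**Lemma 4.** *(i) If $\operatorname{Sol}(C)$ is a singleton for every line and every closed segment $C$, then (L) holds.*

*(ii) Suppose that (L) holds. Then, for $x\ne y$,*

$$\langle Ay,y-x\rangle\le0\ \Longrightarrow\ \langle Az,y-x\rangle<0\quad\text{for all }z\in[x,y).\tag{3}$$

*For every nonempty closed convex $C$,*

$$\langle Ac,c-p\rangle>0\qquad(p\in\operatorname{Sol}(C),\ c\in C\setminus\{p\}).\tag{4}$$

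*The set $\operatorname{Sol}(C)$ has at most one point, and exactly one if $C$ is bounded.*

*Proof.* (i) Put $a(t)=\langle A(x+td),d\rangle$. Solutions on the line correspond to zeros of $a$, so there is exactly one zero $t_0$. If $(t-t_0)a(t)<0$, both endpoints of $[x+t_0d,x+td]$ are solutions on that segment, which is excluded.

(ii) Apply (L) with $d=y-x$. The hypothesis of (3) forces $t_0\ge1$, which proves (3). Taking $x=z=c$ and $y=p$ gives (4), and (4) gives uniqueness.

Existence for bounded $C$ follows by Minty's classical argument. Given $c_1,\dots,c_m\in C$, Brouwer's theorem provides a solution $q$ on their convex hull, and $\langle Ac_l,c_l-q\rangle\ge0$ for each $l$ by (4). By weak compactness, some $p\in C$ satisfies $\langle Ac,c-p\rangle\ge0$ for all $c\in C$. Replace $c$ by $p+t(c-p)$, divide by $t$, and let $t\downarrow0$. □

**Lemma 5.** *Suppose that (L) and (R) hold. Then $\operatorname{Sol}(C)$ is a singleton for every nonempty closed convex $C$. If closed convex sets $C_k$ decrease to $C\neq\emptyset$, the solutions on $C_k$ converge strongly to the solution on $C$.*

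*Proof.* Fix $c_0\in C$. For the first assertion, let $x_k$ be the solution on $\{c\in C:\|c-c_0\|\le k\}$. For the second, let $x_k$ be the solution on $C_k$, which exists by the first. In both cases:

(a) for each $c\in C$, we have $\langle Ax_k,x_k-c\rangle\le0$ for large $k$;

(b) if $y_k\in[c_0,x_k]$, every weak cluster point of $\{y_k\}$ lies in $C$.

Suppose that, along a subsequence, $\|x_k\|\to\infty$ and $d_k:=(x_k-c_0)/\|x_k-c_0\|\rightharpoonup d$. By (a) and (3), $\langle A(c_0+d_k),d_k\rangle<0$ for large $k$. Since $\|d_k\|=1$, condition (R) excludes $d=0$. For $t>0$, the point $c=c_0+td$ lies in $C$ by (b). By (a) and (3), $\langle Ac,x_k-c\rangle<0$ for large $k$. Dividing by $\|x_k-c_0\|$ and passing to the limit gives $\langle A(c_0+td),d\rangle\le0$ for every $t>0$. This contradicts (L).

Thus $\{x_k\}$ is bounded. If a subsequence converges weakly to $x$, then $x\in C$ by (b). The convergence is strong by (R) and (a) with $c=x$. Passing to the limit in (a) gives $x\in\operatorname{Sol}(C)$. By uniqueness the whole sequence converges. □

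## 3. Convergence Analysis

We use the following assumptions, for all $i\in[K]$.

**Assumption 6.** $F_i$ is monotone and $\mathcal L_i$-Lipschitz continuous, $G_i$ is maximal monotone, $S_i$ is $\mu_i$-demicontractive, and $I-S_i$ is demiclosed at zero.

**Assumption 7.** $\Psi\ne\emptyset$.

**Assumption 8.** $\{\tau_k^i\}\subset[\underline\tau_i,\overline\tau_i]\subset(0,1/\mathcal L_i)$ and $\{\alpha_k^i\}\subset[\underline\alpha_i,\overline\alpha_i]\subset(\mu_i,1)$.

**Assumption 9.** $\theta_k\in(0,1)$, $\theta_k\to0$, $\sum_k\theta_k=\infty$, $\xi_k\ge0$, and $\xi_k\|v_k-v_{k-1}\|/\theta_k\to0$.

**Assumption 10.** $\Phi$ is continuous and bounded on bounded sets.

Assumptions 6–9 are those of [1], except that we allow $\xi_k=0$ and state the bound $\underline\alpha_i>\mu_i$. That bound is used implicitly in [1] to pass from (33) to (34). The set $\Psi$ is closed and convex, by Lemma 3 and because $\operatorname{Fix}(S_i)$ is the fixed point set of a quasi-nonexpansive relaxation of $S_i$.

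Both algorithms use the parallel step of [1]. Given $\rho_k$, compute

$$\begin{aligned}h_k^i&=(I+\tau_k^iG_i)^{-1}(I-\tau_k^iF_i)\rho_k,\\ j_k^i&=h_k^i-\tau_k^i(F_ih_k^i-F_i\rho_k),\\ u_k^i&=\alpha_k^ij_k^i+(1-\alpha_k^i)S_ij_k^i\end{aligned}\tag{5}$$

for all $i\in[K]$. Let $u_k$ be one of the points $u_k^i$ farthest from $\rho_k$.

> **Algorithm 1: Inertial parallel method with restarts.**
>
> **Initialization.** Choose $v_0,v_1\in\mathcal H$ and $r_1\in(0,\infty]$. For $k=1,2,\dots$:
>
> **Step 1.** Set $\rho_k=v_k+\theta_k(\Phi(v_k)-v_k)+\xi_k(v_k-v_{k-1})$.
>
> **Step 2.** Compute $u_k$ by (5).
>
> **Step 3.** If $\|u_k-v_1\|\le r_k$, set $v_{k+1}=u_k$ and $r_{k+1}=r_k$. Otherwise restart: set $v_{k+1}=v_1$ and $r_{k+1}=2r_k$.

> **Algorithm 2: Shrinking parallel method.**
>
> **Initialization.** Set $C_1=\mathcal H$. For $k=1,2,\dots$:
>
> **Step 1.** Let $v_k=\rho_k$ be the point of $\operatorname{Sol}(C_k)$.
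>
> **Step 2.** Compute $u_k$ by (5).
>
> **Step 3.** Set $C_{k+1}=\{z\in C_k:\|u_k-z\|\le\|\rho_k-z\|\}$.

For $r_1=\infty$, Algorithm 1 is the iteration of [1], run without its stopping test. The adaptive step sizes of the second method in [1] satisfy Assumption 8, so they are covered too. The restart rule is the expanding truncation device of Chen and Zhu [17]. Algorithm 2 follows the outer approximation and shrinking projection methods of [18, 19].

### 3.1. Strong convergence of Algorithm 1

The first lemma is essentially [1, Lemmas 18 and 19].

**Lemma 11.** *Under Assumptions 6–8 there is $\kappa>0$ such that, for arbitrary points $\rho_k$,*

$$\|u_k-y\|^2\le\|\rho_k-y\|^2-\kappa\|u_k-\rho_k\|^2\qquad(y\in\Psi).\tag{6}$$

*If $\rho_k\rightharpoonup x$ and $u_k-\rho_k\to0$ along a subsequence, then $x\in\Psi$.*

*Proof.* Fix $i$ and $k$ and omit them from the notation. Since $(\rho-j)/\tau\in(F+G)h$, monotonicity gives $\langle\rho-j,h-y\rangle\ge0$. Also $\|j-h\|\le\overline\tau\mathcal L\|\rho-h\|$, and

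$$\|j-y\|^2=\|\rho-y\|^2-2\langle\rho-j,h-y\rangle+\|j-h\|^2-\|\rho-h\|^2.$$

Together with demicontractivity, this yields

$$\|u_k^i-y\|^2\le\|\rho-y\|^2-(1-\overline\tau^2\mathcal L^2)\|\rho-h\|^2-(1-\overline\alpha)(\underline\alpha-\mu)\|Sj-j\|^2.\tag{7}$$

Since $\|u_k^i-\rho\|\le2\|\rho-h\|+\|Sj-j\|$, inequality (6) follows.

For the last assertion, the choice of $u_k$ gives $u_k^i-\rho_k\to0$ for every $i$. By (7), the differences $\rho_k-h_k^i$, $\rho_k-j_k^i$ and $S_ij_k^i-j_k^i$ tend to zero. Lemma 3(i) and demiclosedness give $x\in\Psi$. □

Under Assumptions 6–10, Step 1 of Algorithm 1 and (6) give $\rho_k-v_k=O(\theta_k)$ and

$$\|u_k-y\|^2\le\|v_k-y\|^2-2\theta_k\langle Av_k,v_k-y\rangle-\kappa\|u_k-\rho_k\|^2+o(\theta_k).\tag{8}$$

Both estimates are uniform while $v_k$ and $y\in\Psi$ lie in a fixed bounded set.

Call an integer interval $[a,b]$ a *stretch* if no restart occurs at steps $a,\dots,b-1$. Put $\Theta(a,b)=\sum_{k=a}^{b-1}\theta_k$.

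The usual convergence proof needs a positive lower bound for $\langle Av_k,v_k-p\rangle$ away from the solution $p$. Our hypotheses provide no such bound; see Example 19. The following lemma, in the spirit of LaSalle's invariance principle, replaces it.

**Lemma 12.** *Suppose that Assumptions 6–10 and (L) hold, that $p\in\operatorname{Sol}(\Psi)$, and that $(S_+)$ holds at each point of $\Psi$. Let $R>0$. Then Algorithm 1 has no sequence of stretches $[a_n,b_n]$ with*

$$a_n\to\infty,\qquad\Theta(a_n,b_n)\to\infty,\qquad\max_{a_n\le k\le b_n}\big|\|v_k-p\|-R\big|\to0.\tag{9}$$

*Proof.* Suppose that such stretches exist, and let $M>0$ bound $\|Av_k\|$ on them. Call a sequence $k_n\in[a_n,b_n)$, defined for infinitely many $n$, *deep* if $\Theta(a_n,k_n)\to\infty$. Let $\Omega$ be the set of weak limits of $v_{k_n}$ along deep sequences.

The iterates lie in a separable subspace, on whose bounded subsets the weak topology is metrizable. A diagonal argument therefore shows that the nonempty bounded set $\Omega$ is weakly compact. By (8) and (9), $u_{k_n}-\rho_{k_n}\to0$ along every deep sequence. Hence $\Omega\subset\Psi$ by Lemma 11.

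If $v_{k_n}\rightharpoonup w$ along a deep sequence, then

$$\|v_{k_n}-w\|^2\to m(w):=R^2-\|w-p\|^2\ge0.$$

The function $m$ is weakly upper semicontinuous. Fix a point $w$ maximizing it on $\Omega$, and a deep sequence with $v_{k_n}\rightharpoonup w$. We show that $m(w)=0$.

Let $0<t\le1$, and let $l_n\in[a_n,k_n]$ satisfy $\Theta(l_n,k_n)\le t$. Then $\{l_n\}$ is deep. Take any subsequence with $v_{l_n}\rightharpoonup w'\in\Omega$, and sum (8) with $y=w'$ from $l_n$ to $k_n-1$. We have

$$\|v_{k_n}-w'\|^2\to m(w)+\|w-w'\|^2,\qquad\|v_{l_n}-w'\|^2\to m(w')\le m(w).$$

It follows that

$$\|w-w'\|^2+2\limsup_n\sum_{l=l_n}^{k_n-1}\theta_l\langle Av_l,v_l-w'\rangle\le0.\tag{10}$$

This has two consequences. First, $\|v_l-w'\|\le2R+o(1)$, so $\|w-w'\|^2\le4MRt$. Since $t$ is arbitrary,

$$\Theta(l_n,k_n)\to0\ \Longrightarrow\ v_{l_n}\rightharpoonup w.\tag{11}$$

Second, replacing $w'$ by $w$ in the sum in (10) gives

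$$2\limsup_n\sum_{l=l_n}^{k_n-1}\theta_l\langle Av_l,v_l-w\rangle\le2Mt\|w-w'\|-\|w-w'\|^2\le M^2t^2.$$

Because $\theta_k\to0$, we may choose $l_n$ with $\Theta(l_n,k_n)\to t$. Then, for infinitely many $n$, some $l\in[l_n,k_n)$ satisfies $\langle Av_l,v_l-w\rangle\le M^2t$.

Taking $t=1,\frac12,\frac13,\dots$, we obtain a deep sequence $\{l_n'\}$ with

$$\Theta(l_n',k_n)\to0,\qquad\limsup_n\langle Av_{l_n'},v_{l_n'}-w\rangle\le0.$$

By (11) and $(S_+)$, $v_{l_n'}\to w$. Thus $m(w)=0$, and so $m$ vanishes on $\Omega$. In other words, weak convergence along a deep sequence is always strong convergence.

Finally, choose $l_n$ with $\Theta(l_n,b_n)\to1$ and sum (8) with $y=p$ over $[l_n,b_n)$. By (9), there are indices $q_n\in[l_n,b_n)$ with $\limsup_n\langle Av_{q_n},v_{q_n}-p\rangle\le0$. They form a deep sequence, so a subsequence of $\{v_{q_n}\}$ converges strongly to some $z\in\Psi$. Then $\|z-p\|=R>0$ and $\langle Az,z-p\rangle\le0$, contrary to (4). □

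**Theorem 13.** *Suppose that Assumptions 6–10 and (L) hold, that $(S_+)$ holds at each point of $\Psi$, and that $p\in\operatorname{Sol}(\Psi)$. Such a point $p$ exists if (R), or in particular $(S_+)$, holds everywhere. Let $\{v_k\}$ be generated by Algorithm 1.*

*(i) If $r_1<\infty$, only finitely many restarts occur and $v_k\to p$.*

*(ii) If $r_1=\infty$, either $v_k\to p$ or $\|v_k\|\to\infty$. The latter is impossible if there is $\delta>0$ such that*

$$\langle Ax,x-p\rangle\ge\delta\big(\|x-p\|+\|Ax\|^2\big)\quad\text{whenever }\|x\|\text{ is sufficiently large}.\tag{12}$$

*Proof.* The existence statement is Lemma 5. We prove convergence in three steps.

*Step 1: the distance to $p$ can increase only slowly.* We claim that, along any subsequence on which $v_k$ is bounded,

$$\limsup_k\frac{\|u_k-p\|^2-\|v_k-p\|^2}{\theta_k}\le0.\tag{13}$$

Otherwise, (8) gives a further subsequence and $\varepsilon>0$ such that

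$$u_k-\rho_k\to0,\qquad v_k\rightharpoonup x,\qquad\langle Av_k,v_k-p\rangle\le-\varepsilon.$$

By Lemma 11, $x\in\Psi$. If $x=p$, then $(S_+)$ gives $v_k\to p$, contradicting the last inequality.

If $x\ne p$, put $y=p+\lambda(x-p)$ with $0<\lambda<1$. By (4), $\langle Ay,x-y\rangle>0$, so $\langle Ay,v_k-y\rangle>0$ for large $k$. By (3), $\langle Av_k,v_k-y\rangle>0$. Hence

$$\langle Av_k,v_k-p\rangle\ge-\lambda\|Av_k\|\,\|x-p\|,$$

which is a contradiction for small $\lambda$. This proves (13).

*Step 2: there are no late upcrossings.* Let $0<R<R'$. Suppose that there are stretches, starting arbitrarily late, which begin with $\|v_k-p\|\le R$ and end with $\|v_k-p\|\ge R'$.

Fix $0<\eta<R'-R$. In such a stretch, let $b$ be the first index with $\|v_b-p\|\ge R+\eta$. Let $a<b$ be the last earlier index with $\|v_a-p\|\le R$. The squared distance increases by at least $\eta^2$ from $a$ to $b$. By (13), $\Theta(a,b)\to\infty$ as the stretch moves to infinity. On $[a+1,b-1]$ the distance stays in $(R,R+\eta)$. Letting $\eta\downarrow0$ along a diagonal sequence produces stretches satisfying (9), contrary to Lemma 12.

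*Step 3: conclusion.* Suppose that there are infinitely many restarts. Then $r_k\to\infty$, so $\|u_k\|\to\infty$ along the restart indices. By (8), $\|v_k\|\to\infty$ along these indices as well. Each restart returns the iterate to $v_1$, so this contradicts Step 2 with $R=\|v_1-p\|+1$ and $R'=R+1$.

Thus the restarts cease, and Step 2 shows that $\|v_k-p\|$ has a limit in $[0,\infty]$. Lemma 12 and $\sum_k\theta_k=\infty$ exclude a finite positive limit. If $r_1<\infty$, the iterates are bounded, and (i) follows.

Finally, let $r_1=\infty$ and put $\zeta_k=\xi_k\|v_k-v_{k-1}\|=o(\theta_k)$. By (6),

$$\|v_{k+1}-p\|^2\le\|v_k-p\|^2-2\theta_k\langle Av_k,v_k-p\rangle+2\zeta_k\|v_k-p\|+2\theta_k^2\|Av_k\|^2+2\zeta_k^2.$$

If $\|v_k\|\to\infty$ and (12) holds, this makes $\|v_k-p\|$ eventually nonincreasing, a contradiction. □

If $\Phi$ is a contraction, then $A$ is strongly monotone and Lipschitz continuous, so (L), $(S_+)$ and (12) hold. Thus, with Assumption 8 as stated above, part (ii) contains Theorems 20 and 23 of [1].

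### 3.2. Necessity of the conditions

**Theorem 14.** *Let $\Phi$ be Lipschitz continuous on bounded sets. The following are equivalent.*

*(a) $A$ satisfies (L) and $(S_+)$.*

*(b) For all problems and parameters satisfying Assumptions 6–9, all starting points and all $r_1<\infty$, Algorithm 1 converges strongly to a limit that depends only on $\Psi$.*

*(c) Statement (b) holds in the special case $K=1$, $F_1=0$, $S_1=I$, $G_1=\partial g$, $\tau_k^1=1$, $\xi_k=0$, where $g$ is proper, lower semicontinuous and convex and $\{\theta_k\}$ is nonincreasing.*

*Proof.* Theorem 13 gives (a)$\Rightarrow$(b), and (b)$\Rightarrow$(c) is immediate. Assume (c). Between restarts, the iteration is

$$v_{k+1}=\operatorname{prox}_g(v_k-\theta_kAv_k).\tag{14}$$

Let $g$ be the indicator function of a nonempty closed convex set $C$, and let $q$ be the corresponding limit. A bounded run has only finitely many restarts, so $q\in C$. If $\langle Aq,q-y\rangle>0$ for some $y\in C$, summing (8) contradicts $\sum_k\theta_k=\infty$. Thus $q\in\operatorname{Sol}(C)$. Every point of $\operatorname{Sol}(C)$ generates a constant run, so $\operatorname{Sol}(C)=\{q\}$. Lemma 4 gives (L).

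Now suppose that $(S_+)$ fails at some point. After a translation, this point is $0$. We construct $g$ with $\operatorname{argmin}g=\{0\}$ and a bounded run of (14) that does not converge to $0$. For large $r_1$ this contradicts (c). The run turns through small angles from one basis vector to another, as in Hundal's example [20].

*Step 1: notation.* There is a sequence $x_n\rightharpoonup0$ with $\|x_n\|\to\beta>0$ and $\limsup_n\langle Ax_n,x_n\rangle\le0$. Passing to a subsequence and applying Gram–Schmidt, we find orthonormal vectors $e_n$ with $x_n-\beta e_n\to0$.

Let $\mathbb B$ be the closed ball of radius $\beta+1$ about $0$. Let $L>0$ be a Lipschitz constant and $M$ a bound for $A$ on $\mathbb B$. There are numbers $0\le\sigma_n\to0$ such that

$$\langle A(se_n),e_n\rangle\le\sigma_n+L(s-\beta)\qquad(\beta\le s\le\beta+1).\tag{15}$$

Fix $v_1=(\beta+1)e_1$. A *state* consists of a finite nonincreasing list of parameters $\theta_k\in(0,1)$ and a finite sum $g=\sum_l\varepsilon_ld_{D_l}$. Here $\varepsilon_l>0$, and the $D_l$ are decreasing nonempty closed convex subsets of $\mathbb B$. We require the last iterate $v$ of the resulting finite run of (14) to lie in the last set $D$.

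*Step 2: a projection can be imitated.* Let $D'\subset D$ be nonempty, closed and convex, and let $\gamma>0$. We claim that one can add a term $\varepsilon d_{D'}$ with $\varepsilon\le\gamma$, and append parameters not exceeding $\gamma$, to obtain a state in which:

- the old iterates have moved by at most $\gamma$;
- the new iterates lie within $\gamma$ of $\mathbb B$;
- the last iterate lies within $\gamma$ of $P_{D'}v$.

By (2) and continuity, choose $\varepsilon\le\gamma$ so that the old iterates move by at most $\gamma/2$. Let $\tilde v$ be the new value of $v$. Put $g'=g+\varepsilon d_{D'}$ and $T=\operatorname{prox}_{g'}$.

Since $g\ge0$ vanishes on $D$, we have $Tz=\operatorname{prox}_{\varepsilon d_{D'}}z$ whenever the latter point lies in $D$. By Lemma 3(iii), the points $T^jv$ move along $[v,P_{D'}v]$ and reach its end in finitely many steps. For the same reason,

$$Tz=P_{D'}z\quad\text{if }d_{D'}(z)\le\varepsilon.\tag{16}$$

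Outside $D'$, every subgradient of $g'$ has norm at least $g'/d_{D'}\ge\varepsilon$. Thus every step of $T$ that ends outside $D'$ has length at least $\varepsilon$. The squared step lengths are summable by firm nonexpansiveness, so $T^j\tilde v\in D'$ for large $j$.

Fix $J\geq1$ with $T^Jv=P_{D'}v$ and $T^{J-1}\tilde v\in D'$. Append $J$ copies of a small parameter $\theta$. As $\theta\downarrow0$, the new iterates tend to the points $T^j\tilde v$, which lie within $\gamma/2$ of $T^jv$. For small $\theta$, the last iterate lies in $D'$ by (16). This proves the claim.

*Step 3: one round.* For $n<N$, put

$$Q(n,N)=\mathbb B\cap\overline{\operatorname{cone}}\{e_n,e_N,e_{N+1},\dots\},$$

where cone denotes the convex conical hull. Suppose that a state has $D=Q(n,N)$ and $\langle v,e_n\rangle=\beta+2\eta$ with $\eta>0$. We extend it to a state of the same kind with a larger $n$, adding at least $1$ to the sum of the parameters.

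Put $\delta=\eta\exp(-3L)/5$. Choose successively:

- $n'\ge N$ with $\sigma_{n'}\le\delta$ and $\|P_{Q(n,n')}v-(\beta+2\eta)e_n\|\le\delta$;
- $N'>n'$ with $\sum_{m\ge N'}\langle A(se_{n'}),e_m\rangle^2\le\delta^2$ for all $s\in[0,\beta+1]$, which is possible by compactness;
- $J\ge2$ with $s_0:=(\beta+2\eta)\cos^J\big(\frac{\pi}{2J}\big)\ge\beta+\eta$.

Define

$$z_j=\cos\tfrac{j\pi}{2J}\,e_n+\sin\tfrac{j\pi}{2J}\,e_{n'},\qquad E_j=\mathbb B\cap\overline{\operatorname{cone}}\{z_j,e_{n'},e_{N'},e_{N'+1},\dots\}.$$

Then $Q(n,n')\supset E_1\supset\dots\supset E_J=Q(n',N')$. Moreover, $P_{E_j}(sz_{j-1})=s\cos(\frac\pi{2J})z_j$ for $0\le s\le\beta+1$. Apply Step 2 to these $J+1$ sets in turn, with tolerances of sum at most $\delta$. Since projections are nonexpansive, the last iterate $y_0\in E_J$ satisfies $\|y_0-s_0e_{n'}\|\le2\delta$.

Now append $\nu$ copies of $\theta=1/\nu$. Take $\nu$ so large that the list stays nonincreasing, $\theta L\le1/2$, and $\theta M$ does not exceed the last weight in $g$. By (16), the next iterates are

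$$y_{l+1}=P_{E_J}(y_l-\theta Ay_l)\qquad(0\le l<\nu).$$

Compare them with the scalar recursion

$$s_{l+1}=P_{[0,\beta+1]}\big(s_l-\theta\langle A(s_le_{n'}),e_{n'}\rangle\big).$$

We have $s_{l+1}e_{n'}=P_{E_J}(s_le_{n'}-\theta a_l)$, where $a_l$ is $A(s_le_{n'})$ with its components along $e_m$, $m\ge N'$, removed. Hence

$$\|y_{l+1}-s_{l+1}e_{n'}\|\le(1+\theta L)\|y_l-s_le_{n'}\|+\theta\delta,$$

and so $\|y_\nu-s_\nu e_{n'}\|\le3\delta\exp L$. By (15) and induction,

$$s_l-\beta\ge(1-\theta L)^l\eta-l\theta\delta\ge\eta\exp(-2L)-\delta>0\qquad(0\le l\le\nu).$$

Therefore $\langle y_\nu,e_{n'}\rangle-\beta\ge\eta\exp(-2L)-4\delta\exp L>0$, which completes the round.

*Step 4: passage to the limit.* Start with $g=d_{Q(1,2)}$ and the empty list. Perform infinitely many rounds, with all tolerances adding up to less than $\beta/2$. The resulting series $g$ is convex and Lipschitz continuous. Its set of minimizers is the intersection of the chosen sets, namely $\{0\}$. The parameters decrease to zero and have infinite sum.

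By (2), each iterate for this $g$ is the limit of its successive provisional values. It therefore lies within $\beta/2$ of its first value. The run is bounded, and $\|v_k\|>\beta/2$ at the end of every round. This is the required contradiction. □

### 3.3. Algorithm 2 and the limits of arbitrary methods

We next ask what can be achieved by any method. For lower bounds it suffices to consider $K=1$, $F_1=0$, $S_1=I$ and $G_1=\partial g$.

At step $k$, a *method* chooses $z_k\in\mathcal H$ and $\tau_k>0$, receives the answer $\operatorname{prox}_{\tau_kg}z_k$, and outputs $v_k\in\mathcal H$. Its choices may depend in any way on $\Phi$, the answers received, and a random seed. For a randomized method we require that these rules take random variables to random variables. Memory and computation are unrestricted.

We use a resisting oracle, following Nemirovsky and Yudin [21]. Fix a closed set $E$, possibly empty. In a *simulated run*, once the law of $z_k$ is determined, we choose a nonrandom, nonempty, bounded, closed convex set $D_k$. These sets must decrease, contain $E$, and satisfy

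$$\mathbb P(z_k\in D_k\setminus E)\le2^{-k-4}.\tag{17}$$

**Lemma 15.** *The simulated answers can be supplied so that the following holds. There is a continuous convex function $g$ with $\operatorname{argmin}g=\bigcap_kD_k$ such that, with probability at least $7/8$, the simulated run equals the true run on $g$.*

*Proof.* Put $g_k=\max_{l\le k}\varepsilon_ld_{D_l}^2$ and answer $y_k=\operatorname{prox}_{\tau_kg_k}z_k$. Choose $\varepsilon_k\in(0,1]$ so small that, with probability at least $1-2^{-k-4}$,

$$\varepsilon_kd_{D_k}(y_l)^2\le g_l(y_l)\quad\text{for every }l<k\text{ with }y_l\notin D_l.\tag{18}$$

This is possible because $g_l>0$ outside $D_l$.

The set $D=\bigcap_kD_k$ is nonempty by weak compactness. The function $g=\sup_kg_k$ is convex and satisfies $0\le g\le d_D^2$, so it is continuous. It vanishes exactly on $D$.

With probability at least $7/8$, both (18) and $z_k\notin D_k\setminus E$ hold for every $k$. Consider such an outcome. If $z_k\in E$, the simulated and true answers both equal $z_k$. Otherwise $z_k\notin D_k$. Since $0\le g_k\le d_{D_k}^2$, we have $\partial g_k=\{0\}$ on $D_k$, so $y_k\notin D_k$. By (18), $g(y_k)=g_k(y_k)$, while $g\ge g_k$ everywhere. Thus $y_k$ also minimizes $\tau_kg+\frac12\|\cdot-z_k\|^2$. □

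**Theorem 16.** *Let $\Phi$ be continuous and let (L) hold. The following are equivalent.*

*(a) $A$ satisfies (R).*

*(b) For all problems and parameters satisfying Assumptions 6–8, Algorithm 2 is well defined and converges strongly to the point of $\operatorname{Sol}(\Psi)$.*

*(c) There is a deterministic or randomized method whose outputs converge in norm, in probability, to the point of $\operatorname{Sol}(\operatorname{argmin}g)$ for every continuous convex $g$ with a nonempty bounded set of minimizers.*

*Proof.* (a)$\Rightarrow$(b). By (6) and induction, each $C_k$ is a closed convex set containing $\Psi$. By Lemma 5, the algorithm is well defined and $\rho_k\to q\in\operatorname{Sol}(\bigcap_kC_k)$. Since $q\in C_{k+1}$, we have $\|u_k-q\|\le\|\rho_k-q\|\to0$. Lemma 11 gives $q\in\Psi$. As $\Psi\subset\bigcap_kC_k$, it follows that $q\in\operatorname{Sol}(\Psi)$.

(b)$\Rightarrow$(c). Algorithm 2 is such a method.

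(c)$\Rightarrow$(a). Suppose that (R) fails at $x$, so that $\mathcal H$ is infinite dimensional. Replace the terms of a violating subsequence by their midpoints with $x$ and use (3). This gives $\varepsilon>0$ and $x_n\rightharpoonup x$ with

$$\|x_n-x\|\ge3\varepsilon,\qquad\langle Ax_n,x-x_n\rangle>0.$$

Choose closed balls $B_n$ centered at $x_n$, of positive radius at most $\min\{\varepsilon,1/n\}$, on which $\langle Ay,x-y\rangle>0$. Then

$$\operatorname{Sol}([x,y])=\{y\}\quad\text{and}\quad\|y-x\|\ge2\varepsilon\qquad(y\in B_n).\tag{19}$$

For a closed ball $B$, put

$$D(B,N)=\overline{\operatorname{conv}}\Big(\{x\}\cup B\cup\bigcup_{m\ge N}B_m\Big).$$

As $B$ shrinks to a point $y$ and $N\to\infty$, these sets decrease to $[x,y]$. Indeed, a closed half-space containing $[x,y]$ in its interior eventually contains $B$ and all $B_m$ with $m\ge N$.

Given a method, simulate it with $E=\{x\}$, starting from $(B,N)=(B_1,2)$. Uncountably many of the segments $(x,y]$ with $y\in\operatorname{int}B$ are pairwise disjoint. At step $k$ we can therefore choose such a $y$ with $\mathbb P(z_k\in(x,y])=0$. Replace $B$ by a ball about $y$ inside $B$, of at most half the radius, and increase $N$, so that $D_k=D(B,N)$ satisfies (17).

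If the simulated output satisfies $\mathbb P(\|v_k-x\|\ge\varepsilon)\ge3/4$, end the current *phase* and replace $(B,N)$ by $(B_N,N+1)$. This replacement also decreases $D(B,N)$. Let $g$ be given by Lemma 15.

*Case 1: some phase never ends.* Then $\operatorname{argmin}g=[x,y]$ for a point $y$ satisfying (19), and $y$ is the selected solution. For all large $k$, the true output satisfies $\|v_k-x\|<\varepsilon$, and hence $\|v_k-y\|>\varepsilon$, with probability at least $1/8$.

*Case 2: every phase ends.* The same separation argument gives $\operatorname{argmin}g=\{x\}$. For infinitely many $k$, the true output satisfies $\|v_k-x\|\ge\varepsilon$ with probability at least $5/8$.

Both cases contradict (c). □

The lower bound also applies to methods that evaluate a firmly nonexpansive mapping or the gradient of a smooth convex function. Indeed, $I-\operatorname{prox}_g$ is the $1$-Lipschitz gradient of the Moreau envelope of $g$, which has the same minimizers as $g$.

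### 3.4. Nonexpansive viscosity mappings

The results above settle the limiting case in which the contraction constant of [1] is replaced by $1$.

**Corollary 17.** *Let $\Phi$ be nonexpansive.*

*(i) Algorithm 1 with $r_1=\infty$ converges strongly, for all starting points and all data satisfying Assumptions 6–9, to a limit depending only on $\Psi$ if and only if (L) holds and $\Phi$ is demicompact.*

*(ii) Suppose that (L) holds and that some method satisfies Theorem 16(c). Then Algorithm 1 with $r_1<\infty$ converges strongly to the point of $\operatorname{Sol}(\Psi)$ whenever Assumptions 6–9 hold and $\Psi\cap\operatorname{Fix}(\Phi)=\emptyset$.*

*Proof.* Nonexpansiveness is equivalent to

$$\langle Ax-Ay,x-y\rangle\ge\tfrac12\|Ax-Ay\|^2.\tag{20}$$

(i) The hypotheses in $(S_+)$ imply $Ax_n\to Ax$ by (20), so demicompactness implies $(S_+)$. Conversely, if $x_n\rightharpoonup x$ and $Ax_n$ converges, then $\langle Ax_n,x_n-x\rangle\to0$. Thus $(S_+)$ implies demicompactness.

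The necessity proof in Theorem 14 applies unchanged with $r_1=\infty$. For sufficiency we verify (12). By Lemma 5, $A$ has a unique zero $z$. The number $\delta=\inf_{\|x-z\|=1}\langle Ax,x-z\rangle$ is positive, since otherwise (20) and demicompactness would give a second zero. By monotonicity, $\langle Ax,x-z\rangle\ge\delta\|x-z\|$ when $\|x-z\|\ge1$. Averaging this with (20) and using Young's inequality gives

$$\langle Ax,x-p\rangle\ge\tfrac\delta2\|x-z\|+\tfrac18\|Ax\|^2-2\|z-p\|^2,$$

which implies (12).

(ii) By Theorem 16, (R) holds. In view of Theorem 13, it suffices to prove $(S_+)$ at each $x$ with $a:=Ax\ne0$. If it fails, there is a sequence $x_n\rightharpoonup x$ with $\inf_n\|x_n-x\|>0$ and $Ax_n\to a$.

For $0<t<1/2$, put $y_n=\frac12(x+x_n)-ta$ and $b_n=Ay_n-a$. By (20), $\langle b_n,y_n-x_n\rangle\ge\frac12\|b_n\|^2-o(1)$. Since $(y_n-x)+(y_n-x_n)=-2ta$,

$$\langle b_n,y_n-x\rangle\le-2t\langle b_n,a\rangle-\tfrac12\|b_n\|^2+o(1)\le2t^2\|a\|^2+o(1).$$

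Hence $\limsup_n\langle Ay_n,y_n-x\rangle\le(2t^2-t)\|a\|^2<0$. A diagonal sequence with $t\downarrow0$ violates (R) at $x$. □

Without (L), even convergence to an unspecified point of $\operatorname{Sol}(\Psi)$ can be impossible.

**Proposition 18.** *Let $\mathcal H=\mathbb R^3$ and $\Phi(x)=x-(0,1,0)$, which is a nonexpansive gradient. For every method there is a continuous convex $g$, with a nonempty compact set of minimizers, for which the outputs do not converge in probability to any random point of $\operatorname{Sol}(\operatorname{argmin}g)$.*

*Proof.* Here $\operatorname{Sol}(C)$ consists of the minimizers of the second coordinate on $C$. Apply Lemma 15 with $E=\emptyset$. In phase $m$, use

$$D_k=\{(s,t):|s|\le1,\ -4^{-m}(2+(-1)^ms)\le t\le0\}\times I_k.$$

The $I_k$ are nested nondegenerate compact intervals. Choosing $I_k$ among sufficiently many disjoint subintervals of $I_{k-1}$ ensures (17). The planar factors decrease with $m$. End phase $m$ when the first coordinate $s_k$ of the simulated output satisfies $\mathbb P((-1)^ms_k\ge1/2)\ge3/4$.

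If phase $m$ never ends, every solution has first coordinate $(-1)^m$. The true outputs then stay at distance greater than $1/2$ from all solutions with probability at least $1/8$. If every phase ends, the true outputs at the ends of consecutive phases are at distance at least $1$ with probability at least $3/8$. They are therefore not Cauchy in probability. □

The next examples satisfy (L) and $(S_+)$, although $A$ is not uniformly monotone even on bounded sets.

**Example 19.** (i) On $\mathbb R\times\ell^2$, let $A(s,x)=(s-2\|Dx\|,x)$, where $De_n=(1-1/n)e_n$. Since $\|Dx\|<\|x\|$ for $x\ne0$, the operator $A$ is strictly monotone. It is also Lipschitz continuous and positively homogeneous, so (L) holds. Weakly convergent sequences converge in the first coordinate, which gives $(S_+)$. However, $A(0,0)=0$ and $\langle A(1,e_n),(1,e_n)\rangle=2/n\to0$. Multiplying $A$ by $2+\sin s$ preserves (L) and $(S_+)$ and destroys monotonicity.

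(ii) On $\ell^2$, let $\Phi(x)_j=(1-1/j)\min\{1,(x_j-1)_+\}$. This is a nonexpansive gradient. The operator $A$ is strictly monotone and Lipschitz continuous, with $\langle Ax,x\rangle\ge\frac12\|x\|^2$, so (L) holds. Whenever $|x_j|\le1/2$, we have $(Ay-Ax)_j(y_j-x_j)\ge\frac13(y_j-x_j)^2$. This covers all but finitely many coordinates of a given $x$, so $(S_+)$ holds. Corollary 17(i) applies, although $\langle A(2e_j)-Ae_j,e_j\rangle=1/j\to0$.

## 4. Application to Signal Recovery Problem

Suppose that a signal in $\mathcal H$ is observed through bounded linear filters $W_i$, giving data $b_i$. Consider the problems

$$\min_{x\in\mathcal H}\ \tfrac12\|W_ix-b_i\|^2+g_i(x)\qquad(i\in[K]),\tag{21}$$

where each $g_i$ is proper, lower semicontinuous and convex. The model in [1] uses the $\ell^1$ norm. With $F_i=W_i^*(W_i\cdot-b_i)$, $G_i=\partial g_i$ and $S_i=I$, Assumption 6 holds and $\Psi$ is the set of common minimizers. We assume that it is nonempty, as it is for exact data and $g_i=0$.

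To select a reconstruction by a criterion $f$, take $\Phi=I-\nabla f$. The contraction hypothesis would force $f$ to be strongly convex with a Lipschitz gradient. Neither property is needed.

**Corollary 20.** *Let $f$ be convex and continuously differentiable, with $\nabla f$ bounded on bounded sets. Suppose that $f$ has exactly one minimizer on each line, and that $x_n\rightharpoonup x$ and $f(x_n)\to f(x)$ imply $x_n\to x$. Under Assumptions 7–9, Algorithm 1 for (21) with $r_1<\infty$ converges strongly to the unique minimizer of $f$ on $\Psi$.*

*Proof.* The hypothesis on lines gives (L). Convexity gives $f(x_n)-f(x)\le\langle\nabla f(x_n),x_n-x\rangle$. Together with weak lower semicontinuity, this shows that the hypotheses in $(S_+)$ imply $f(x_n)\to f(x)$. Hence $(S_+)$ holds, and Theorem 13 applies. □

In $\mathbb R^N$ this covers $f(x)=\sum_j|x_j|^q$ for every $1<q<\infty$. In infinite dimension, the choice of signal space can be decisive.

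**Example 21.** Consider the smoothed absolute value $\sqrt{1+t^2}-1$, summed over coordinates on $\ell^2$ or integrated on $L^2(0,1)$. In both spaces $Ax=x/\sqrt{1+x^2}$ pointwise, and $\Phi$ is nonexpansive. For $d\neq0$, the function $t\mapsto\langle A(x+td),d\rangle$ is strictly increasing with limits $\pm\|d\|_1$, possibly infinite. Thus (L) holds.

On $\ell^2$, the operator $A$ is strongly monotone on bounded sets. By Corollary 17(i), Algorithm 1 converges without restarts.

On $L^2(0,1)$, take $x=1$ and $x_n=1-n^{-1/2}+n\mathbf 1_{(0,n^{-2})}$. Then $x_n\rightharpoonup x$ and $\|x_n-x\|\to1$, while

$$\langle Ax_n,x_n-x\rangle\le-n^{-1/2}\big(2^{-1/2}+o(1)\big)+n^{-1}<0$$

for large $n$. So (R) fails. By Theorem 16, no method in the sense of Section 3.3 converges in norm to the selected reconstruction for all convex constraint problems.

## 5. Conclusions

Among mappings that are Lipschitz continuous on bounded sets, (L) and $(S_+)$ describe exactly those for which the safeguarded parallel method converges strongly, for all admissible data, to a limit determined by the solution set. For nonexpansive mappings, the same description applies to the original iteration of [1]. For continuous mappings satisfying (L), condition (R) describes exactly when the selected solution can always be approximated from evaluations of the data.

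The necessity statements concern the whole class of problems, and individual problems may converge under weaker conditions. In Theorem 14 the parameter sequence is constructed together with the counterexample. We have not determined the exact class of viscosity mappings for one prescribed sequence such as $\theta_k=1/(k+1)$.
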